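\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Minimax Estimation of the Comfortable Temperature Range in Functional Mean and Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally sparse functional quantile regression is motivated by a range of temperatures to which crop yield does not respond, but a linear model cannot describe that range. We study it in a continuously additive model whose surface, within a given window, is flat below a critical curve of smoothness $m>1$ and falls at order $\gamma$ above it. The predictor curves have roughness index $H\in(0,1]$, have smooth two-point densities, and satisfy a nondegeneracy condition. For differentiable curves ($H=1$), this condition says that they can be tangent to the critical curve. We prove that the critical curve is identified and that, for known $(\gamma,m,H)$, its minimax sup-norm rate is $(\log n/n)^{1/(2\gamma+1+1/m+1/H)}$. In mean regression with subexponential errors, this holds for every $\gamma\ge0$ with no smoothness of the surface. In quantile regression, under density and tail conditions, it holds simultaneously over an interval of levels if the surface is smooth enough. For $H=1$, H\"older order three suffices, which requires $\gamma\ge3$. For rougher H\"older surfaces we obtain a slower polynomial rate. The results cover analytic curves and even curves of rank two, for which the null region of a linear slope is not identified. For smooth curves that always rise through the critical level, no polynomial rate is possible.
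\end{abstract}

\section{Introduction}

Crop yield responds nonlinearly to heat. \citet{SR} found that soybean yields fall steeply once temperature passes a threshold near $30^\circ$C. A grower would like to know where such thresholds lie at each stage of the season, and whether they are the same for poor harvests as for good ones.

\citet{HC} posit a comfortable range of temperatures and ask when the weather is too cold or too hot for the crop. They model the $u$-quantile of yield $Y$ by $\bm Z^\top\bm\alpha(u)+\int\beta(t,u)X(t)\,dt$, where $X$ is the temperature curve and $\bm Z$ contains an intercept and scalar predictors. They read the zeros of $\beta$ as comfortable periods. In a linear model, however, one more degree on day $t$ has the same effect at every temperature, so the range itself is not a parameter.

To make it one, we consider the model
\begin{equation}\label{model}
Q_Y(u\mid\bm Z,X)=\bm Z^\top\bm\alpha(u)+\int_0^1F(t,X(t),u)\,dt .
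\end{equation}
The comfortable range at time $t$ and level $u$ is an interval on which $F(t,\cdot,u)$ is constant. The constant can be moved into the intercept, so we take it to be zero. Our target is the upper endpoint $c(t,u)$, which we call the critical temperature. The lower endpoint is treated by changing the sign of $X$. Above $c$, the damage is of order $(x-c)^\gamma$. Thus $\gamma=0$ is a jump and $\gamma=1$ is the kink of a degree-day model.

Null regions of linear slopes have been studied by \citet{James}, \citet{Lin} and \citet{HW}, the last with a convergence rate. \citet{Kato} established rates for the slope in functional quantile regression, and \citet{HC} give error bounds for locally sparse slope surfaces. Slope estimation becomes harder as the curves become smoother. The rates are logarithmic when the covariance eigenvalues decay exponentially \citep{CJ}, and identification is lost at finite rank. The mean version of \eqref{model} is due to \citet{MWY} and \citet{McLean}. \citet{WR} derived its minimax prediction rate and left open when the surface can be estimated consistently. We know of no earlier rate for the boundary of a flat region in this model.

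We show that the critical temperature does not share the difficulties of the linear slope. Suppose that it has smoothness $m>1$ in time, and that the curves have increments of order $|t-s|^H$ and satisfy the density and nondegeneracy conditions (A1)--(A2) below. Put
\begin{equation}\label{rate}
\kappa=2\gamma+1+\frac1m+\frac1H,\qquad h_n=\Big(\frac{\log n}{n}\Big)^{1/\kappa}.
\end{equation}
Then $c$ is a H\"older continuous function of the regression function, with sharp exponent $2/\kappa$. The minimax rate is $h_n$ in mean regression for every $\gamma\ge0$, and in quantile regression for sufficiently smooth surfaces. All differentiable designs satisfying the conditions have $H=1$, however fast their eigenvalues decay. For such designs, a twice differentiable degree-day threshold in the mean is located at rate $(\log n/n)^{2/9}$.

The method rests on one fact. The marginal regression of the response on the single reading $X(s)$ is smooth inside the comfortable range and singular at its edge. Damage suffered at distant times or temperatures adds only a smooth term, which a wavelet removes. Locating the edge therefore requires no inversion of a covariance operator.

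This idea comes from local tomography \citep{FRS}, where an edge is visible through the lines tangent to it \citep{Quinto}. The closest statistical work is \citet{GS}, on convex jump edges observed through a noisy Radon transform; see also \citet{CD} and \citet{GZ}. Those papers have a known linear operator. Here the integrals run along random, possibly nondifferentiable curves of unknown law, the edge need not be convex or a jump, and the observations may be conditional quantiles. We also use wavelet detection of singularities \citep{Wang}, piecewise polynomial boundary fitting \citep{KT}, and influence-function responses of the kind used by \citet{KO}.

Section 2 defines the model class and the estimator. Section 3 states the results, Section 4 verifies the design conditions in examples, and Section 5 discusses limitations. All proofs are in the supplementary material that follows.

\section{Functional Quantile Regression with a Comfortable Range}

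Write $F[X]=\int_0^1F(t,X(t))\,dt$ and $x_+^0=\mathbf 1\{x>0\}$. Let $\|\cdot\|_2$ be the $L^2(P)$ norm and $\hat f(\xi)=\int e^{i\xi z}f(z)\,dz$. The $C^\nu$ norm bounds the derivatives up to order $\lceil\nu\rceil-1$ and the H\"older constants, of exponent $\nu-\lceil\nu\rceil+1$, of the highest ones.

Fix a compact time interval $T\subset[0,1]$ of positive length, a temperature interval $[x_0,x_1]$, and $0<r<(x_1-x_0)/4$. Fix also $\gamma\ge0$, $m>1$ and $L,M>0$, and let $d=\lceil m\rceil-1$. The class $\F$ consists of the measurable $F:[0,1]\times\R\to[-M,M]$ such that
\begin{equation}\label{margin}
M^{-1}\{x-c(t)\}_+^\gamma\le-F(t,x)\le M\{x-c(t)\}_+^\gamma,\qquad(t,x)\in T\times[x_0,x_1],
\end{equation}
for some $c:T\to[x_0+2r,x_1-2r]$ with
\[
|c^{(j)}|\le L\quad(1\le j\le d),\qquad|c^{(d)}(t)-c^{(d)}(s)|\le L|t-s|^{m-d}.
\]
Outside the window $T\times[x_0,x_1]$ the surface is only bounded. In particular, no season needs to be free of damage.

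We observe $2n$ independent copies of $(Y,\bm Z,X)$. The levels of interest form a compact interval $\U$, interior to a compact interval $\U^+\subset(0,1)$.

\subsection{Estimation of $c(t,u)$}

The estimator uses working responses $Y_1^*,\dots,Y_n^*$, a bandwidth $h$, a threshold $\lambda$ and an integer $N$. Let $\chi=\phi^{(N)}$, where $\phi\in C_c^\infty(-1,1)$ is real and $\hat\phi$ has no real zero. For example, take $\phi(x)=e^{-x^2}(\phi_0*\phi_0)(x)$ for a real, even, nonzero $\phi_0\in C_c^\infty(-1/2,1/2)$.

Divide $T$ into $\lceil|T|h^{-1/m}\rceil$ blocks of equal length $\ell\asymp h^{1/m}$. Divide the middle half $I^\circ$ of each block $I$ into $64d^4$ equal cells. Let $t_I$ be the centre of $I$. Let $\G_I$ be the set of polynomials $\sum_{j=0}^da_j\{(t-t_I)/\ell\}^j$ with $a_j\in h^2\mathbb Z$ that map $I$ into $[x_0+r,x_1-r]$. A \emph{probe} is a pair $(D,p)$, with $D$ a cell of $I$ and $p\in\G_I$. For each probe, compute
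\[
W_{D,p}(X)=\frac1{|D|}\int_D\chi\Big(\frac{X(s)-p(s)}h\Big)ds,\qquad
S_{D,p}=\frac1n\sum_{i=1}^nW_{D,p}(X_i)Y_i^* .
\]
The probe is \emph{significant} if $|S_{D,p}|>\lambda$. A polynomial $p\in\G_I$ is \emph{admissible} if no significant probe $(D,\tilde p)$ of the block has $\tilde p\le p$ throughout $D$. On $I$, we let $\hat c$ be an admissible polynomial that maximizes $\int_{I^\circ}p$. If there is none, we set $\hat c=x_0$.

For mean regression, take $Y_i^*=Y_i$. For quantile regression, use observations $n+1,\dots,2n$ to construct pilot estimates $\tilde Q$ of $Q_Y$ and $\tilde q$ of $q=\partial_uQ_Y$. Write $\tilde Q_i(u)$ and $\tilde q_i(u)$ for their values at $(\bm Z_i,X_i)$. We consider two working responses.

\medskip
\noindent\textbf{Option 1.} $Y_i^*=\tilde Q_i(u)+\tilde q_i(u)\big[u-\mathbf 1\{Y_i\le\tilde Q_i(u)\}\big]$.

\smallskip
\noindent\textbf{Option 2.} $Y_i^*=\tilde Q_i(u)$.
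\medskip

We compute $\hat c(\cdot,u)$ at $n+1$ equally spaced levels spanning $\U$ and use the nearest of them for any other $u$.

\subsection{Parameter Tuning}

Fix an integer
\begin{equation}\label{N}
N>b+1/H,\qquad\text{where } b=(\gamma+1)m/(m-H).
\end{equation}
Given a constant $A\ge1$, put
\[
\theta=h^{1+\gamma+1/H},\qquad\lambda=\theta/\sqrt A.
\]
We take $h=Ah_n$ for mean regression and for Option 1. For Option 2 we take $h=A(\epsilon_n\log n)^{2/\kappa}$, where $\epsilon_n=n^{-\nu/(2\nu+2)}$ and $\nu$ is the smoothness of $F$.

The pilots matter only through their prediction errors. The following choice is convenient for the theory. Take minimal $\epsilon_n$-nets of $\{\bm a:|\bm a|\le M\}$ and, in sup norm, of the $C^\nu$ ball of radius $M$ on $[0,1]\times[-\log^2n,\log^2n]$. Extend the functions $f$ in the second net by zero. Let $\tilde Q(u)$ minimize the empirical check loss, with $\rho_u(x)=x(u-\mathbf 1\{x<0\})$, over the resulting functions $\bm Z^\top\bm a+f[X]$.

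For Option 1, let $\delta_n=\epsilon_n^{1/\nu}$ and choose weights $w_l$, $0\le l<\lceil\nu\rceil$, with $\sum_lw_ll^j=\mathbf 1\{j=1\}$ for $0\le j<\lceil\nu\rceil$. Let $\tilde q(u)$ be $\delta_n^{-1}\sum_lw_l\tilde Q(u+l\delta_n)$, truncated to $[0,M]$. This step uses the model at neighbouring levels.

\section{Theoretical Properties}

For a given $H\in(0,1]$, define
\[
V_{s,t}=\frac{X(t)-X(s)}{\sgn(t-s)|t-s|^H}.
\]
The law of $(\bm Z,X)$ is fixed and unknown. The results use the following assumptions.
\begin{enumerate}
\item[(A1)] $X$ has continuous paths. For $s\in T$ and $t\in[0,1]\setminus\{s\}$, the pair $(X(s),V_{s,t})$ has a density $g_{s,t}(y,v)$. For $y\in[x_0,x_1]$, its derivatives in $(y,v)$ of orders $0,\dots,N$ are continuous and bounded by $C_0(1+|v|)^{-N-2}$. Also $|\bm Z|\le C_0$. With $g_s$ the density of $X(s)$, the $N$th derivative of $g_s(y)E\{\bm Z\mid X(s)=y\}$ is bounded by $C_0$ on $[x_0,x_1]$.
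\item[(A2)] $g_{s,t}(y,v)$ extends to a continuous function on $T\times[0,1]\times[x_0,x_1]\times\R$. For all $(s,y)\in T\times[x_0,x_1]$,
\[
\begin{cases}
g_{s,s}(y,v)>0\ \text{ for }|v|\le L,&\text{if }H=1,\\[2pt]
\int\hat g_{s,s}(y,\xi)|\xi|^{1/H-1}d\xi\ne0,&\text{if }H<1,
\end{cases}
\]
where the Fourier transform is taken in $v$.
\item[(A3)] (Mean model.) $Y=\bm Z^\top\bm\alpha+F[X]+\varepsilon$, with $|\bm\alpha|\le M$, $F\in\F$, $E(\varepsilon\mid\bm Z,X)=0$ and $E(e^{|\varepsilon|/M}\mid\bm Z,X)\le2$.
\item[(A4)] (Quantile model.) For $u\in\U^+$, \eqref{model} holds with $F(\cdot,\cdot,u)\in\F$. Within distance $M^{-1}$ of $Q_Y(u\mid\bm Z,X)$, the conditional law of $Y$ has a density with values in $[M^{-1},M]$.
\item[(A5)] For some $0<\nu\le\gamma$, the $C^\nu$ norms of $\bm\alpha$ on $\U^+$ and of $F$ on $[0,1]\times\R\times\U^+$ are at most $M$.
\end{enumerate}
For differentiable curves, $g_{s,s}$ is the density of $(X(s),X'(s))$. Condition (A2) then says that the curves can have the same height and slope as the critical curve. Constants may depend on the design and on the fixed quantities above, but not on $F$, $\bm\alpha$, $h$, $A$ or $n$.

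Our first result applies to conditional means and conditional quantiles alike.

\begin{theorem}[Identification and stability]\label{t:stab}
Assume (A1)--(A2). For $j=1,2$, let $Q_j=\bm Z^\top\bm\alpha_j+F_j[X]$, where $|\bm\alpha_j|\le M$ and $F_j\in\F$ has critical curve $c_j$. Then
\[
\sup_T|c_1-c_2|\le C\|Q_1-Q_2\|_2^{2/\kappa}.
\]
If $M$ is large enough, the exponent cannot be increased.
\end{theorem}

In the next two theorems, $A_0$ is a sufficiently large constant, $A_0\le A\le\log n$, and $n$ exceeds a constant.

\begin{theorem}[Mean regression]\label{t:mean}
Assume (A1)--(A3), with any $\gamma\ge0$. With probability at least $1-1/n$,
\[
\sup_T|\hat c-c|\le CA^{3/2}h_n .
\]
\end{theorem}

This estimator never fits $F$ and does not use $\bm Z$. The scalar predictors may therefore be unobserved.

\begin{theorem}[Quantile regression]\label{t:quant}
Assume (A1), (A2), (A4) and (A5), and that $\sup_tEe^{a|X(t)|}<\infty$ for some $a>0$. Each of the following holds with probability at least $1-1/n$.
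\begin{enumerate}
\item[(i)] If $2\nu(\nu-2)\ge3+3/H$, Option 1 satisfies $\sup_{T\times\U}|\hat c-c|\le CA^{3/2}h_n$.
\item[(ii)] For any $\nu\in(0,\gamma]$, Option 2 satisfies $\sup_{T\times\U}|\hat c-c|\le CA^{3/2}(\epsilon_n\log n)^{2/\kappa}$.
\end{enumerate}
\end{theorem}

The condition in (i) holds with $\nu=3$ when $H=1$, and with $\nu=4$ when $H\ge1/4$. Part (ii) covers Lipschitz degree-day surfaces whose threshold varies with the level.

For the lower bounds, let $P_F$ be the law of the sample when $Y=F[X]+\varepsilon$, with $\varepsilon$ standard normal and independent of $(\bm Z,X)$. Let $\F'$ be either $\F$ or, for a given $0<\nu\le\gamma$, its intersection with the $C^\nu$ ball of radius $M$. For large $M$, these laws satisfy (A3), and in the second case also (A4)--(A5).

\begin{theorem}[Lower bound]\label{t:low}
Assume (A1) and let $M$ be large enough. There is $a_0>0$ such that
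\[
\liminf_{n\to\infty}\ \inf_{\tilde c}\ \sup_{F\in\F'}P_F\Big(\sup_T|\tilde c-c|\ge a_0h_n\Big)\ge\frac12 .
\]
The infimum is over all estimators, including those that know the design law.
\end{theorem}

With $A$ fixed, Theorems \ref{t:mean} and \ref{t:quant}(i) are thus minimax optimal, including the logarithm, for each design that they cover. The next result shows that crossing the critical curve cannot replace the tangency in (A2).

\begin{theorem}[No tangent curves]\label{t:blind}
Let $T$ be interior to an interval $T'\subset[0,1]$. Suppose that on $T'$, almost surely, $X$ is infinitely differentiable, each derivative has a nonrandom bound, and $X'\ge v_0$ for a constant $v_0>0$. If $M$ is large enough, then for every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde c}\ \sup_{F\in\F'}P_F\Big(\sup_T|\tilde c-c|\ge n^{-\epsilon}\Big)\ge\frac12 .
\]
\end{theorem}

Finally, Theorem \ref{t:quant} immediately tells us when a given season is too hot.

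\begin{corollary}
On the event of Theorem \ref{t:quant}(i), for every curve $x(\cdot)$ and every $u\in\U$, the sets $\{t\in T:x(t)>\hat c(t,u)\}$ and $\{t\in T:x(t)>c(t,u)\}$ differ only at times where $|x(t)-c(t,u)|\le CA^{3/2}h_n$.
\end{corollary}

\section{Examples}

Take $\bm Z$ bounded and independent of $X$. Its part of (A1) then follows from the bounds on $g_{s,t}$.

\medskip\noindent\textbf{Smooth Gaussian curves.} Let $X$ be Gaussian with continuously differentiable paths. Suppose that $(X(s),X(t))$ and $(X(s),X'(s))$ are nondegenerate for $s\in T$ and $t\ne s$. With $H=1$, the mean and covariance of $(X(s),V_{s,t})$ extend continuously to the compact set $T\times[0,1]$, and the covariance is nonsingular there. Hence (A1)--(A2) hold. This includes the squared exponential covariance, whose paths are analytic.

\medskip\noindent\textbf{Non-Gaussian and finite-rank curves.} Let $X(t)=X^0(t)+\eta_1+\eta_2t$, where the paths of $X^0$ are continuously differentiable, with nonrandom bounds on $X^0$ and its derivative. Let $(\eta_1,\eta_2)$ be independent of $X^0$, with a Schwartz density $f_\eta$. Writing $V^0_{s,t}$ for the difference quotient of $X^0$, we have
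\[
g_{s,t}(y,v)=Ef_\eta\big(y-X^0(s)-s(v-V^0_{s,t}),\ v-V^0_{s,t}\big).
\]
So (A1) holds with $H=1$, and (A2) holds if $f_\eta$ is positive on a large enough ball.

If $X^0$ is nonrandom, the covariance has rank two. Apart from the intercept, a linear model then sees only $\int\beta(t)\,dt$ and $\int t\beta(t)\,dt$. Every slope is equivalent to one supported on any chosen interval, so its null region is not identified. The critical curve is nevertheless estimable at the rates of Section 3. If instead $X^0=0$ and $f_\eta$ has compact support in $\{\eta_2>0\}$, then (A1) still holds but (A2) fails, and Theorem \ref{t:blind} applies when $T\subset(0,1)$.

\medskip\noindent\textbf{Rough curves.} Let $X$ be a continuously differentiable mean plus a continuous stationary Gaussian process with correlation function $\varrho$. Suppose that $1-\varrho(t)\sim a|t|^{2H}$ at zero, with $a>0$ and $H<1$, and that $|\varrho(t)|<1$ for $0<|t|\le1$. As $t\to s$, $V_{s,t}$ tends in law to a centred normal variable independent of $X(s)$. Its characteristic function is positive, so (A1)--(A2) follow as in the first example. The Ornstein--Uhlenbeck process has $H=1/2$.

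\section{Conclusions and Discussion}

Under (A1)--(A2), the comfortable range can be located at a polynomial rate even when the curves carry too little information to identify a linear slope. The exponent depends on the design only through $H$, and it improves as $H$ increases.

The results have several limitations. We have not determined the minimax quantile rate when the smoothness condition of Theorem \ref{t:quant}(i) fails, as it does for kinks. The tuning uses $\gamma$, $m$ and $H$, and the pilots use $\nu$ and $M$. The constant $A_0$ comes from a compactness argument and is not explicit, although a slowly diverging $A$ avoids it at the cost of the factor $A^{3/2}$. The curves are assumed independent and fully observed, and we have not studied finite-sample performance.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Throughout, $h$ is smaller than a suitable constant.

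\subsection*{S1. The mean and variance of a probe}

For $t\ne s$ and $z\in\R$, write
\[
\tau=(t-s)/h^{1/H},\qquad\sigma=\sgn(\tau)|\tau|^H,\qquad R=1+|\sigma|+|z|.
\]
The set $\{(\tau,z):R\le a\}$ has area $O(a^{1+1/H})$. Hence \eqref{N} gives
\begin{equation}\label{integrable}
\iint R^{\,b-N-1}\,d\tau\,dz<\infty .
\end{equation}

\begin{lemma}\label{l:kernel}
Assume (A1). Let $\psi$ be bounded by $B$, supported in $[-B,B]$, and orthogonal to the polynomials of degree less than $N$. Let $s\in T$ and $[y-Bh,y+Bh]\subset[x_0,x_1]$. For every bounded measurable $G$,
\begin{equation}\label{rep}
E\Big\{\psi\Big(\frac{X(s)-y}h\Big)G[X]\Big\}=h^{1+1/H}\iint G(t,y+hz)\,k_{s,y}(\tau,z)\,d\tau\,dz,
\end{equation}
where $t=s+h^{1/H}\tau$ ranges over $[0,1]$ and
\[
k_{s,y}(\tau,z)=\frac1{|\sigma|}\int\psi(w)\,g_{s,t}\Big(y+hw,\frac{z-w}\sigma\Big)dw,\qquad|k_{s,y}(\tau,z)|\le C_BR^{-N-1}.
\]
In particular, \eqref{rep} is at most $C_Bh^{1+1/H}\sup|G|$ in absolute value.
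\end{lemma}

\begin{proof}
We have $X(t)=X(s)+h\sigma V_{s,t}$. The substitutions $X(s)=y+hw$ and $z=w+\sigma V_{s,t}$ give \eqref{rep}.

If $|\sigma|\le1$, substitute $v=(z-w)/\sigma$ in $k_{s,y}$. The integrand vanishes unless $|v|\ge|z|-B$, so $|k_{s,y}|\le C_B(1+|z|)^{-N-1}$.

If $|\sigma|>1$, note that $h\le1/|\sigma|$ because $|t-s|\le1$. For $|w|\le B$, the $N$th derivative of $w\mapsto g_{s,t}(y+hw,(z-w)/\sigma)$ is therefore bounded by $C_B|\sigma|^{-N}(1+|z|/|\sigma|)^{-N-1}$. Subtracting its Taylor polynomial of degree $N-1$ gives $|k_{s,y}|\le C_B(|\sigma|+|z|)^{-N-1}$. The last assertion follows from \eqref{integrable}.
\end{proof}

Each $W_{D,p}$ has the form $G[X]$ with $\sup|G|\le C/\ell$. Apply the lemma with $\psi=\chi$ and $y=p(s)$, and average over $s\in D$. This gives
\begin{equation}\label{var}
|W_{D,p}|\le C,\qquad EW_{D,p}^2\le Ch^{1+1/H-1/m}=C\theta^2h^{-\kappa}.
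\end{equation}
Taylor's theorem and the last part of (A1) give
\begin{equation}\label{Z}
|E(W_{D,p}\bm Z)|\le Ch^{N+1}\le Ch\theta .
\end{equation}

\begin{lemma}\label{l:null}
Assume (A1) and let $F\in\F$. If $K\ge1$ and $p\le c-Kh$ on $D$, then
$|E(W_{D,p}F[X])|\le C\theta(K^{-1}+h)$.
\end{lemma}

\begin{proof}
Let $s\in I^\circ$ and $y\in[x_0+r,x_1-r]$, with $y\le c(s)+\zeta h$ for some $\zeta\in\R$. We claim that for all $t\in[0,1]$ and $z\in\R$,
\begin{equation}\label{dom}
|F(t,y+hz)|\le Ch^\gamma\big[\{\zeta+(1+L)R\}_+^\gamma+hR^b\big].
\end{equation}
Put $x=y+hz$. There are three cases.
\begin{itemize}
\item If $t\in T$ and $x\ge x_0$, then $|F(t,x)|\le C\{x-c(t)\}_+^\gamma$. This follows from \eqref{margin} for $x\le x_1$ and from boundedness for $x>x_1$. Since $|t-s|\le|t-s|^H=h|\sigma|$, we have $x-c(t)\le h\{\zeta+(1+L)R\}$.
\item If $t\in T$ and $x<x_0$, then $hR\ge r$. Thus $M\le C(hR)^{\gamma+1}\le Ch^{\gamma+1}R^b$.
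\item If $t\notin T$, then $|t-s|\ge\ell/4$. Thus $R\ge C^{-1}h^{H/m-1}$, and again $M\le Ch^{\gamma+1}R^b$.
\end{itemize}
This proves \eqref{dom}. For $\zeta=-K$, its first term in brackets is at most $CR^{\gamma+1}/K\le CR^b/K$. Insert this in \eqref{rep}, use \eqref{integrable}, and average over $s\in D$.
\end{proof}

On a block $I$, let $p_0\in\G_I$ be obtained by rounding the coefficients of the degree-$d$ Taylor polynomial of $c$ at $t_I$. Uniformly over $\F$ and over blocks,
\begin{equation}\label{p0}
\sup_I|p_0-c|\le C_1h,\qquad\sup_I|p_0'-c'(t_I)|\to0\quad\text{as }h\to0 .
\end{equation}
The next lemma shows that no surface in $\F$ can hide its edge.

\begin{lemma}\label{l:signal}
Assume (A1)--(A2). There is a constant $K_0$ with the following property. For all $h\le1/K_0$, all $F\in\F$ and every cell $D$ of every block $I$, some $p\in\G_I$ satisfies
\[
p\le c+K_0h\ \text{ on }I,\qquad|E(W_{D,p}F[X])|\ge\theta/K_0 .
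\]
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of quadruples $(h,F,I,D)$, indexed by $l\to\infty$, with $h\le1/l$ and
\begin{equation}\label{contra}
|E(W_{D,p}F[X])|<\theta/l\quad\text{for all }p\in\G_I\text{ with }p\le c+lh\text{ on }I.
\end{equation}

\emph{Step 1: a limiting profile.} Put
\[
f_l(t,z)=h^{-\gamma}F(t,p_0(t)+hz),\qquad\bar f_l(z)=|D|^{-1}\int_Df_l(t,z)\,dt.
\]
For $t\in I$ and $|z|\le r/h$, \eqref{margin} and \eqref{p0} give
\begin{equation}\label{profile}
M^{-1}(z-C_1)_+^\gamma\le-f_l(t,z)\le M(z+C_1)_+^\gamma .
\end{equation}
Along a subsequence, $\bar f_l$ converges weakly in $L^2$ of every bounded interval to a function $f$. The limit obeys \eqref{profile} almost everywhere. We may also assume that $t_I\to s_*$, that $c(t_I)\to y_*$, and that $c'(t_I)$ converges. Set $v_*=\lim c'(t_I)$ if $H=1$ and $v_*=0$ if $H<1$. Define
\[
g_*=g_{s_*,s_*}(y_*,\cdot),\qquad k_*(\tau,z)=\frac1{|\sigma|}\int\chi(w)\,g_*\Big(\frac{z-w}\sigma\Big)dw .
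\]

\emph{Step 2: a convolution equation.} Fix $\zeta\in\R$ and choose $\zeta_l\in h\mathbb Z$ with $\zeta_l\to\zeta$. For large $l$, \eqref{contra} applies to $p=p_0+\zeta_lh$. By \eqref{rep},
\begin{equation}\label{limit}
\frac1{|D|}\int_D\iint h^{-\gamma}F(t,p(s)+hz)\,k_{s,p(s)}(\tau,z)\,d\tau\,dz\,ds\longrightarrow0 .
\end{equation}
By \eqref{dom}, the integrand is bounded by $C_\zeta R^{b-N-1}$. We can therefore insert a continuous cutoff $\omega(\tau,z)\in[0,1]$, compactly supported in $\{\tau\ne0\}$, with an error that is arbitrarily small uniformly in $l$.

Since $h^{1/H}=o(\ell)$, on the support of $\omega$ we have $t\in I$ for large $l$. Uniformly on that support and in $s\in D$, (A2) and \eqref{p0} give
\[
k_{s,p(s)}\to k_*,\qquad e_l:=\{p_0(t)-p_0(s)\}/h\to v_*\tau .
\]
In particular $|k_*|\le CR^{-N-1}$. Moreover,
\[
h^{-\gamma}F(t,p(s)+hz)=f_l(t,z+\zeta_l-e_l).
\]
Substitute $z'=z+\zeta_l-e_l$. The weight multiplying $f_l(t,z')$ has bounded support and converges uniformly to $(\omega k_*)(\tau,z'-\zeta+v_*\tau)$, which does not depend on $s$. The average of $f_l(s+h^{1/H}\tau,z')$ over $s\in D$ is $\bar f_l(z')+O(h^{1/H}/\ell)$. Pass to the weak limit and then remove the cutoff. Equation \eqref{limit} becomes
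\begin{equation}\label{conv}
\int f(z+\zeta)\Lambda(z)\,dz=0,\qquad\Lambda(z)=\int k_*(\tau,z+v_*\tau)\,d\tau .
\end{equation}
Here $|v_*\tau|\le LR$, so \eqref{integrable} justifies removing the cutoff and shows that $\int(1+|z|)^\gamma|\Lambda(z)|\,dz<\infty$. The subsequence does not depend on $\zeta$, so \eqref{conv} holds for every $\zeta$.

\emph{Step 3: the profile is a polynomial.} By (A1) and dominated convergence, $|\hat g_*(\xi)|\le C(1+|\xi|)^{-N}$. For $\xi\ne0$, Fubini's theorem and a change of scale give
\[
\hat\Lambda(\xi)=\hat\chi(\xi)\int\hat g_*(\sigma\xi)e^{-i\xi v_*\tau}d\tau=a_*\,\hat\chi(\xi)\,|\xi|^{-1/H}.
\]
If $H=1$, then $a_*=2\pi g_*(v_*)$. If $H<1$, then $a_*=H^{-1}\int\hat g_*(\xi)|\xi|^{1/H-1}d\xi$. In both cases $a_*\ne0$ by (A2). Thus $\hat\Lambda$ is smooth and nonzero away from the origin.

Every $\varphi$ with $\hat\varphi\in C_c^\infty(\R\setminus\{0\})$ is therefore the convolution of $\Lambda$ with a Schwartz function. By \eqref{conv} and Fubini's theorem, $\int f\varphi=0$. The Fourier transform of the tempered distribution $f$ is then supported at the origin, so $f$ is a polynomial. But \eqref{profile} makes $f$ zero on $(-\infty,-C_1)$ and negative on $(C_1,\infty)$, a contradiction.
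\end{proof}

\subsection*{S2. Proofs of the upper bounds}

\begin{lemma}\label{l:det}
Assume (A1)--(A2). Let $Q=\bm Z^\top\bm\alpha+F[X]$ with $|\bm\alpha|\le M$ and $F\in\F$. Suppose that $A\ge A_0$, that $Ah\le1$, and that some numbers $S_{D,p}$ satisfy $|S_{D,p}-E(W_{D,p}Q)|\le\lambda/2$ for all probes. Then the rule of Section 2.1 gives $\sup_T|\hat c-c|\le C\sqrt A\,h$.
\end{lemma}

\begin{proof}
Let $K$ be a large constant multiple of $\sqrt A$. If $p\le c-Kh$ on $D$, then Lemma \ref{l:null}, \eqref{Z} and $h\le1/A$ give $|E(W_{D,p}Q)|\le\lambda/2$. Such a probe is not significant.

Lowering $p_0$ by a multiple of $h^2$ gives a polynomial $p_-$ with $c-C\sqrt Ah\le p_-\le c-Kh$ on $I$. It belongs to $\G_I$ because $\sqrt Ah\le A_0^{-1/2}$, and it is admissible. Hence $\Delta=\hat c-p_-$ satisfies $\int_{I^\circ}\Delta\ge0$.

For large $A_0$, the probe of Lemma \ref{l:signal} has $|E(W_{D,p}Q)|\ge\theta/K_0-Ch\theta\ge2\lambda$, so it is significant. Since $\hat c$ is admissible, every cell contains a point where $\hat c<c+K_0h$. At that point $\Delta\le B_0:=C\sqrt Ah$.

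Let $B_1=\sup_{I^\circ}|\Delta|$. Markov's inequality for polynomials gives $|\Delta'|\le2d^2B_1/|I^\circ|$ on $I^\circ$. There are $64d^4$ cells, so $\Delta\le B_0+B_1/(32d^2)$ on $I^\circ$. Also $|\Delta|\ge B_1/2$ on a subinterval of length $|I^\circ|/(4d^2)$. Therefore
\[
\frac{B_1}{8d^2}\le\frac1{|I^\circ|}\int_{I^\circ}|\Delta|\le\frac2{|I^\circ|}\int_{I^\circ}\Delta_+\le2B_0+\frac{B_1}{16d^2},
\]
and $B_1\le32d^2B_0$. Equivalence of norms on polynomials of degree at most $d$ extends the bound from $I^\circ$ to $I$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{t:stab}]
Let $\epsilon>\|Q_1-Q_2\|_2$. Fix a large $A$ and put $h=A\epsilon^{2/\kappa}$. We may assume $Ah\le1$, since otherwise $\sup_T|c_1-c_2|\le C\epsilon^{2/\kappa}$ trivially. By \eqref{var} and $\kappa>2$,
\[
|E\{W_{D,p}(Q_1-Q_2)\}|\le CA^{-\kappa/2}\theta\le\lambda/2.
\]
Run the rule with $S_{D,p}=E(W_{D,p}Q_1)$. By Lemma \ref{l:det}, its output is within $C\sqrt Ah$ of both $c_1$ and $c_2$. Now let $\epsilon$ decrease to $\|Q_1-Q_2\|_2$. Sharpness is proved in Section S3.
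\end{proof}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. Suppose that $E|U|^j\le j!\,vB^{j-2}/2$ for all $j\ge2$. Then, with probability at least $1-2e^{-x}$, the mean of $n$ independent copies of $U$ is within $\sqrt{2vx/n}+Bx/n$ of $EU$.

Suppose that the triples $(Y_i^*,\bm Z_i,X_i)$ are i.i.d., that $E(e^{|Y^*|/C}\mid\bm Z,X)\le C$, and that $h\ge Ah_n$. By \eqref{var}, Bernstein's inequality applies to $U=W_{D,p}Y^*$ with $v=C\theta^2h^{-\kappa}$ and $B=C$. The number of probes is at most $Ch^{-2d-3}\le n^C$. Also $\log n/n\le(h/A)^\kappa$ and $h^\kappa\le\theta$. With probability at least $1-n^{-3}$, therefore,
\begin{equation}\label{conc}
\max_{D,p}|S_{D,p}-E(W_{D,p}Y^*)|\le C\theta/A .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:mean}]
Here $E(W_{D,p}Y)=E(W_{D,p}Q)$ with $Q=\bm Z^\top\bm\alpha+F[X]$. For large $A_0$, the bound \eqref{conc} is at most $\lambda/2$. For large $n$, $Ah\le h_n\log^2n\le1$. Apply Lemma \ref{l:det}.
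\end{proof}

\begin{proof}[Proof of Theorem \ref{t:quant}]
\emph{The pilot.} Fix $u\in\U^+$ and write $Q=Q_Y(u\mid\bm Z,X)$. A $C^\nu$ ball on a unit square has sup-norm entropy $O(\epsilon^{-2/\nu})$ \citep[Theorem 2.7.1]{VW}. The logarithm of the number of pilot candidates is therefore at most $C\epsilon_n^{-2/\nu}\log^2n=Cn\epsilon_n^2\log^2n$. By the tail condition, one candidate is within $C\epsilon_n$ of $Q$ in $L^2(P)$.

For a candidate $Q'$, let $U=\rho_u(Y-Q')-\rho_u(Y-Q)$, and let $\Psi$ be the conditional distribution function of $Y$. Then $|U|\le|Q'-Q|\le C$, and (A4) gives
\[
EU=E\int_0^{Q'-Q}\{\Psi(Q+y)-u\}\,dy\asymp\|Q'-Q\|_2^2 .
\]
Thus $EU^2\le C\,EU$. By Bernstein's inequality, with probability at least $1-n^{-3}$, the sample mean of $U$ is within $EU/2+C\epsilon_n^2\log^2n$ of $EU$ for every candidate. It follows that
\begin{equation}\label{pilot}
\|\tilde Q(u)-Q\|_2\le C\epsilon_n\log n .
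\end{equation}
The procedure uses $O(n)$ levels. We condition on a pilot sample for which \eqref{pilot} holds at all of them. Both working responses are bounded, so \eqref{conc} holds at all grid levels with conditional probability $1-O(n^{-2})$. To apply Lemma \ref{l:det}, it remains to show that $|E\{W_{D,p}(Y^*-Q)\}|\le C\theta/A$.

\emph{Option 2.} By \eqref{var} and \eqref{pilot}, this bias is at most $C\theta h^{-\kappa/2}\epsilon_n\log n=CA^{-\kappa/2}\theta$.

\emph{Option 1.} Here $\nu>2$. By (A4)--(A5), $q\in[M^{-1},M]$ and $|\partial_u^2Q_Y|\le C$. Taylor's theorem and \eqref{pilot} give
\[
\|\tilde q-q\|_2\le C(\delta_n^{\nu-1}+\delta_n^{-1}\epsilon_n\log n)\le C\epsilon_n^{1-1/\nu}\log n .
\]
In a neighbourhood of $Q$ of fixed size, $\Psi$ is the inverse of $u\mapsto Q_Y(u\mid\bm Z,X)$. Hence $\Psi(Q+y)=u+y/q+O(y^2)$ there. The same bound is trivial outside that neighbourhood. Consequently
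\[
E(Y^*\mid\bm Z,X)-Q=(\tilde Q-Q)(1-\tilde q/q)+O\{(\tilde Q-Q)^2\}.
\]
Since $W_{D,p}$ is bounded, the Cauchy--Schwarz inequality bounds the bias by $Cn^{-(2\nu-1)/(2\nu+2)}\log^2n$. Using $\gamma\ge\nu$, we have
\[
\frac{1+\gamma+1/H}\kappa<\frac{1+\gamma+1/H}{1+2\gamma+1/H}\le\frac{1+\nu+1/H}{1+2\nu+1/H}\le\frac{2\nu-1}{2\nu+2}.
\]
The last inequality is equivalent to $2\nu(\nu-2)\ge3+3/H$. The bias is thus at most $Ch_n^{1+\gamma+1/H}\le C\theta/A$.

\emph{Levels off the grid.} Suppose that $c(t,u')>c(t,u)$. At $x=c(t,u')$ we have $F(t,x,u')=0$, so \eqref{margin} and (A5) give
\[
\{c(t,u')-c(t,u)\}^\gamma\le C|u-u'|^{\min(\nu,1)}.
\]
Moving to the nearest grid level therefore costs $O(n^{-\min(\nu,1)/\gamma})$. This is smaller than the stated rate in each part.
\end{proof}

\subsection*{S3. Proofs of the lower bounds}

We first move the edge of $z_+^\gamma$ without changing its first $N$ moments.

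\begin{lemma}\label{l:bump}
For every $N$, there is a compactly supported function $\Theta(a,z)$ on $[0,1]\times\R$ such that $\Theta(0,\cdot)=0$, $\int z^j\Theta(a,z)\,dz=0$ for $0\le j<N$, and
\[
\tfrac12(z-a)_+^\gamma\le z_+^\gamma+\Theta(a,z)\le2^{\gamma+1}(z-a)_+^\gamma .
\]
Its sup norm and, for a given $0<\nu\le\gamma$, its $C^\nu$ norm are bounded independently of $N$.
\end{lemma}

\begin{proof}
Let $\vartheta:\R\to[0,1]$ be smooth, equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. Put
\[
G(a,z)=\{z-a\vartheta(z)\}_+^\gamma-z_+^\gamma,
\]
which vanishes unless $0\le z\le3$. Choose $\varphi_j\in C_c^\infty(1,2)$ with $\int z^i\varphi_j(z)\,dz=\mathbf 1\{i=j\}$ for $0\le i,j<N$. For $K\ge3$, define
\[
\Theta(a,z)=G(a,z)-\sum_{j<N}K^{-j-1}\varphi_j(z/K)\int w^jG(a,w)\,dw .
\]
The required moments vanish. The sum is supported in $K<z<2K$ and tends to zero, in sup norm and in $C^\nu$, as $K\to\infty$. Choose $K$ so that these norms are at most $1/2$.

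For $z\le2$, the function $z_+^\gamma+\Theta$ equals $(z-a)_+^\gamma$. For $2\le z\le3$, it lies between $(z-a)^\gamma$ and $z^\gamma$. For $z\ge3$, it lies between $z^\gamma/2$ and $3z^\gamma/2$. The inequalities follow because $z\le2(z-a)$ when $z\ge2$.
\end{proof}

Let $\bar x=(x_0+x_1)/2$ and $F_0(t,x)=-\omega_0(x)(x-\bar x)_+^\gamma$, where $\omega_0\in C_c^\infty(\R)$ equals one on $[x_0,x_1]$. Its critical curve is $c_0=\bar x$. For normal errors and $2n$ observations, the Kullback--Leibler divergence is
\[
\mathrm{KL}(P_F,P_{F_0})=n\|(F-F_0)[X]\|_2^2 .
\]

\begin{proof}[Proof of Theorem \ref{t:low} and of sharpness in Theorem \ref{t:stab}]
Take $\omega_1\in C_c^\infty(-1/2,1/2)$ with $0\le\omega_1\le1=\omega_1(0)$. Choose $J\asymp h^{-1/m}$ disjoint subintervals of $T$, of length $Bh^{1/m}$ and with centres $t_j$. Put $a_j(t)=\omega_1\{(t-t_j)/(Bh^{1/m})\}$ and
\[
F_j(t,x)=F_0(t,x)-h^\gamma\Theta\Big(a_j(t),\frac{x-\bar x}h\Big),\qquad c_j=\bar x+ha_j .
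\]
For a large constant $B$, each $c_j$ obeys the derivative bounds defining $\F$. Lemma \ref{l:bump} gives \eqref{margin} for $(F_j,c_j)$. When $0<\nu\le\gamma$, the $C^\nu$ norm of $F_j-F_0$ is $O(h^{\gamma-\nu})=O(1)$. Hence $F_j\in\F'$ for large $M$. The curves $c_0,\dots,c_J$ are at pairwise sup distance $h$.

Apply Lemma \ref{l:kernel} with $\psi=\Theta(a_j(s),\cdot)$, $y=\bar x$ and $G=F_j-F_0$. Integrating over the support of $a_j$ gives
\[
\|(F_j-F_0)[X]\|_2^2\le Ch^{1/m}h^{2\gamma}h^{1+1/H}=Ch^\kappa .
\]
Letting $h\to0$ shows that the exponent in Theorem \ref{t:stab} is sharp.

Now take $h=2a_0h_n$. For small $a_0$ and large $n$, $\mathrm{KL}(P_{F_j},P_{F_0})\le C(2a_0)^\kappa\log n\le(\log J)/10$. Under this bound, Theorem 2.5 of \citet{Tsy} states that every estimator has error at least $h/2$, under one of the $J+1$ laws, with probability at least
\[
\frac{\sqrt J}{1+\sqrt J}\Big\{\frac45-(5\log J)^{-1/2}\Big\}.
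\]
This exceeds $1/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:blind}]
Let $\omega_2$ be smooth, equal to one on $T$, and supported in the interior of $T'$. Take $N>1/\epsilon$ in Lemma \ref{l:bump}, let $h=3n^{-\epsilon}$, and put
\[
F_1(t,x)=F_0(t,x)-h^\gamma\omega_2(t)\,\Theta\Big(1,\frac{x-\bar x}h\Big).
\]
For large $n$, $F_1\in\F'$ and its critical curve is $\bar x+h$. The required size of $M$ does not depend on $N$.

The vanishing moments allow us to write $\Theta(1,\cdot)=\Xi^{(N)}$ with $\Xi$ bounded and compactly supported. For $1\le j\le N$, almost everywhere on $T'$,
\[
\Xi^{(j)}\Big(\frac{X(t)-\bar x}h\Big)=\frac h{X'(t)}\,\frac d{dt}\,\Xi^{(j-1)}\Big(\frac{X(t)-\bar x}h\Big).
\]
Integrating by parts $N$ times gives $|(F_1-F_0)[X]|\le C_Nh^{\gamma+N}$. Hence $\mathrm{KL}(P_{F_1},P_{F_0})\to0$, and the total variation distance tends to zero by Pinsker's inequality. The events $\{\sup_T|\tilde c-\bar x|<n^{-\epsilon}\}$ and $\{\sup_T|\tilde c-\bar x-h|<n^{-\epsilon}\}$ are disjoint. One of them therefore has probability at most $1/2+o(1)$ under the corresponding law.
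\end{proof}

\begin{thebibliography}{99}
\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cand\`es and Donoho(2002)]{CD} Cand\`es, E. J. and Donoho, D. L. (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. \emph{Annals of Statistics}, 30, 784--842.
\bibitem[Cardot and Johannes(2010)]{CJ} Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{Journal of Multivariate Analysis}, 101, 395--408.
\bibitem[Faridani et al.(1992)]{FRS} Faridani, A., Ritman, E. L. and Smith, K. T. (1992). Local tomography. \emph{SIAM Journal on Applied Mathematics}, 52, 459--484.
\bibitem[Goldenshluger and Spokoiny(2006)]{GS} Goldenshluger, A. and Spokoiny, V. (2006). Recovering convex edges of an image from noisy tomographic data. \emph{IEEE Transactions on Information Theory}, 52, 1322--1334.
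\bibitem[Goldenshluger and Zeevi(2006)]{GZ} Goldenshluger, A. and Zeevi, A. (2006). Recovering convex boundaries from blurred and noisy observations. \emph{Annals of Statistics}, 34, 1375--1394.
\bibitem[Hu and Cao(2026)]{HC} Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.
\bibitem[Huang and Wang(2022)]{HW} Huang, Y. and Wang, Q. (2022). A functional information criterion for region selection in functional linear models. \emph{Statistica Sinica}, 32, 653--671.
\bibitem[James et al.(2009)]{James} James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. \emph{Annals of Statistics}, 37, 2083--2108.
\bibitem[Kallus and Oprescu(2023)]{KO} Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of conditional distributional treatment effects. In \emph{Proceedings of AISTATS}.
\bibitem[Kato(2012)]{Kato} Kato, K. (2012). Estimation in functional linear quantile regression. \emph{Annals of Statistics}, 40, 3108--3136.
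\bibitem[Korostelev and Tsybakov(1993)]{KT} Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\bibitem[Lin et al.(2017)]{Lin} Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. \emph{Journal of Computational and Graphical Statistics}, 26, 306--318.
\bibitem[McLean et al.(2014)]{McLean} McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014). Functional generalized additive models. \emph{Journal of Computational and Graphical Statistics}, 23, 249--269.
\bibitem[M\"uller et al.(2013)]{MWY} M\"uller, H.-G., Wu, Y. and Yao, F. (2013). Continuously additive models for nonlinear functional regression. \emph{Biometrika}, 100, 607--622.
\bibitem[Quinto(1993)]{Quinto} Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. \emph{SIAM Journal on Mathematical Analysis}, 24, 1215--1225.
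\bibitem[Schlenker and Roberts(2009)]{SR} Schlenker, W. and Roberts, M. J. (2009). Nonlinear temperature effects indicate severe damages to U.S. crop yields under climate change. \emph{Proceedings of the National Academy of Sciences}, 106, 15594--15598.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang and Ruppert(2015)]{WR} Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. \emph{Statistica Sinica}, 25, 567--589.
\bibitem[Wang(1995)]{Wang} Wang, Y. (1995). Jump and sharp cusp detection by wavelets. \emph{Biometrika}, 82, 385--397.
\end{thebibliography}

\end{document}
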